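# When the Winner's Curse Keeps Protecting: Lifetime Update Audits on a Single Panel

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed language models are upgraded many times, and each update is designed with knowledge of which earlier ones passed. Chen and Li showed that the panel used to select an incumbent can also audit one preassigned update. They left repeated deployment open. We show that one panel can audit an unlimited adaptive sequence of updates at a fixed threshold.

The main result is a product inequality. For an explicit deterministic gate of level $\tau$, a chain of $r$ upgrades with no net gain passes on one shared panel with probability at most $\tau^r$, as it would on $r$ independent panels. The inequality holds for every Poisson-sized panel, conditional on the selected winner, under arbitrary dependence among models. Consequently, against any developer who sees the verdicts, the expected number of upgrades in $T$ rounds is at most $e\tau T$ plus a multiple of the true accuracy gained. For a lifetime rate of 5%, the critical value at the planned update size tends to 2.09, compared with 1.64 for one fresh test.

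We also prove that the winner's curse does not compound under any monotone gate. This gives a gate for updates of unknown size, whose critical value is asymptotically optimal among memoryless gates. The McNemar gate itself has worst-case lifetime rate one.

## 1 Introduction

Post-training pipelines and self-improving agents run the same loop. They propose a change, score it against the incumbent on a validation panel, and keep it if it passes. Verified evaluation items are scarce, so the panel usually stays fixed while the model changes many times.

Chen and Li [1] found that the first step of this loop is safer than it appears. An incumbent chosen for its panel score is lucky on that panel, which makes it harder to beat. With binary scores, the exact McNemar test therefore remains valid conditional on the winner. Their theorem covers one update fixed in advance, and they note that it does not bound errors accumulated across deployments. We ask whether the protection lasts for the life of the model. There are three obstacles.

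First, the one-step argument cannot be iterated. A second upgrade can discard the lucky items of the first, and a third can collect them again. Second, the usual repair divides the error budget among all possible verdict histories, so the threshold rises as upgrades accumulate. Third, tools that handle dependence through Markov's inequality lose enough power to cancel the factor of two that reuse saves in model calls.

Our starting point is that an item's repairs and regressions alternate. An item can support a second upgrade only after it has counted against one in between. If a regression costs slightly more than a repair earns, recycled items supply less evidence than new ones. Items that change only once supply independent evidence. Together these facts make error probabilities multiply along the deployment chain, and the product is small enough to pay for the developer's adaptivity.

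The contributions are as follows.

- **A product inequality on one panel.** Theorem 3.2 bounds the probability that a whole chain of upgrades passes. Proposition 3.4 shows that the bound is asymptotically attained, by a gate with McNemar's limiting power at the planned update size.
- **Lifetime validity under adaptivity.** Theorem 3.3 bounds the number of upgrades at all times, conditional on the selected winner. The price is a factor $e$ in the level, whatever the number of rounds.
- **No compounding.** Theorem 3.5 bounds accumulated optimism by the sum of the one-step winner's curses. Theorem 3.7 uses it to give lifetime error and power guarantees for updates of every size.
- **A sharp boundary.** Theorem 4.2 determines, to first order, the smallest critical value compatible with lifetime validity for a memoryless gate.

Section 2 sets up the problem, Section 3 constructs the gates, Section 4 gives the lower bounds, and Section 5 discusses scope. All proofs are in Appendix A.

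### 1.1 Related Work

The Ladder [2] and reusable holdouts [3] limit overfitting by limiting feedback, and randomization improves the Ladder's rate [4]. Feng et al. [5] test modifications on reused data by distributing and recycling error over the tree of verdicts. REUSE [6] and TAME [7] apply history counting to self-improving agents. We use the same tree. These methods make every reported comparison reliable simultaneously, at a cost that grows with the search. Our guarantee concerns net progress and error frequency, and it holds at a threshold that never changes. Mania et al. [8] reduce the cost of reuse by assuming that models are similar. We need no such assumption.

PACE [9] and SAGE [10] use paired acceptance tests with a guarantee for each decision. Our statistic modifies the betting product used in PACE. Sequences of approvals on new data are treated in [11, 12], where gradual deterioration is called bio-creep. Overfitting in accept/reject loops is studied in [13, 14].

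The use of positive association to condition on the winner is due to Chen and Li [1]. Recovering the factor lost in a Chernoff bound by exponential tilting is classical; see [15]. Theorem 3.5 builds on leave-one-out and total-variation stability [16, 17]. Its new ingredient is that, for monotone gates and binary scores, the stability cost of an audit equals its winner's curse. Our second gate uses the method of mixtures [18] and randomized thresholding [19]. We know of no earlier product inequality for successive paired tests on shared data.

## 2 Problem Formulation and Accumulated Optimism

### 2.1 Selected incumbents and adaptive developers

Condition on all training data and seeds, which are independent of the panel. A model is then a function $f:\mathcal Z\to\{0,1\}$ recording correctness, with accuracy $p(f)=\int f\,d\mu$. Models may be arbitrarily dependent within an item.

The panel $S$ contains a $\mathrm{Poisson}(n)$ number of iid draws from $\mu$. Write $S(f)=\sum_{z\in S}f(z)$. Among fixed parents $P_1,\dots,P_K$, let $J$ be the lowest index maximizing $S(P_j)$, and set $I_0=P_J$. For a selectable index $j$, write $\Pr_j$ and $\mathbb E_j$ for conditioning on $J=j$.

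In round $t$ the developer proposes a child $C_t$. The auditor counts repairs and regressions on the same panel:

$$
b_t=\#\{z\in S: I_{t-1}(z)=0,\ C_t(z)=1\},\qquad c_t=\#\{z\in S: I_{t-1}(z)=1,\ C_t(z)=0\}.
$$

A *gate* accepts with probability $a(b_t,c_t)$. The verdict is $A_t\in\{0,1\}$. On acceptance $I_t=C_t$, and otherwise $I_t=I_{t-1}$. A gate is *monotone* if it is nondecreasing in $b$ and nonincreasing in $c$. Throughout, $m=b+c$.

The child may be any function of $(J,A_1,\dots,A_{t-1})$. The developer may know $\mu$ exactly and may be adversarial, but learns nothing else about $S$. We track the number of upgrades, the true gain, and the panel gain:

$$
N_t=\sum_{i\le t}A_i,\qquad G_t=p(I_t)-p(I_0),\qquad \Gamma_t=S(I_t)-S(I_0).
$$

A developer is *on a plateau* if $G_t\le0$ for every verdict history. This includes every developer whose children never improve on their incumbents, in which case $N_t$ counts false upgrades.

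### 2.2 What selection protects

Adding an item that $P_j$ solves cannot reduce any of its score margins. Adding an item that it fails cannot increase any. Hence

$$
\{2P_j(z)-1\}\,\big[\mathbf 1\{J(S+z)=j\}-\mathbf 1\{J(S)=j\}\big]\ge0. \tag{1}
$$

This is the monotonicity behind [1]. A verdict history does not have it. Items with $(I_0,I_1,I_2)=(0,1,0)$ helped the first upgrade pass, and they are available as repairs to the third. We therefore analyze the whole chain at once.

## 3 Exact Lifetime Certification

### 3.1 A gate whose error probabilities multiply

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and put

$$
\omega(s)=\sup_{\zeta\in\mathbb R}e^{s\zeta-s^2/2}\,\bar\Phi(\zeta).
$$

**Definition 3.1 (Chain gate).** Fix a bet $\lambda\in(0,1)$ and a planned discordance count $m_0\ge0$. With $w=(1-\lambda^2)^{-1/3}$, define

$$
V(b,c)=(1+\lambda)^b(1-\lambda)^c\,w^{-(m_0-b-c)_+},
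$$

$$
\chi=\sup_{s>0}\ \min\Big\{1,\ w^{-m_0}e^{(w-1)s^2/\log^2(1+\lambda)}\Big\}\cdot\min\Big\{1,\ \omega(s)+\frac{|\log(1-\lambda)|}{s}\Big\}. \tag{2}
$$

The chain gate at level $\tau\in(0,1)$ accepts when $V(b,c)\ge\chi/\tau$.

The gate is deterministic and monotone. The constant $\chi\le1$ is computed once, by a one-dimensional maximization.

**Theorem 3.2 (Product inequality).** Let $f_0=P_j,f_1,\dots,f_r$ be fixed models. Audit each $f_i$ against $f_{i-1}$ on the same panel, using the chain gate at level $\tau_i$. Then

$$
\Pr\nolimits_j(\text{all } r \text{ audits accept})\le e^{\lambda n\{p(f_r)-p(f_0)\}}\prod_{i=1}^r\tau_i. \tag{3}
$$

The proof is in Appendix A.3. Only the net gain appears in (3), so individual steps may help or harm. The choice of $m_0$ affects power, but the inequality holds for updates of every size.

The exponent $1/3$ comes from the shortest way to recycle an item, which is repair, regression, repair. Those three changes must together be worth no more than one repair.

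Summing (3) over the developer's tree gives the lifetime guarantee. The parameters $\lambda$ and $m_0$ stay fixed, while the levels may depend on $J$ and earlier verdicts.

**Theorem 3.3 (Lifetime validity).** Use the chain gate at level $\tau_t=\alpha_t/e$ in round $t$. For every developer, every selectable $j$, and every $\delta\in(0,1)$:

1. With $\Pr_j$-probability at least $1-\delta$, simultaneously for all $t$,
$$
N_t\le\sum_{i\le t}\alpha_i+\lambda n\,G_t+\log(1/\delta). \tag{4}
$$
2. For every $T$, $\ \mathbb E_jN_T\le\mathbb E_j\sum_{t\le T}\alpha_t+\lambda n\,\mathbb E_jG_T$. On a plateau with $\alpha_t\equiv\alpha$, this gives $\mathbb E_jN_T\le\alpha T$.
3. If the levels are fixed in advance, then
$$
\Pr\nolimits_j(\text{some accepted model is no better than } P_j)\le\prod_{t\ge1}(1+\tau_t)-1.
$$

Appendix A.4 gives the proof. By (4), acceptances beyond the nominal rate are backed by real accuracy. Rearranged, (4) is an anytime-valid lower confidence bound for $G_t$ computed from the verdicts alone. Part 3 rules out bio-creep below the original model. Its bound is at most $e^{\sum_t\tau_t}-1$, which to first order is the ordinary spending budget for fresh tests.

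### 3.2 The price of calibration

**Proposition 3.4 (No loss at the planned size).** Let $\tau=\bar\Phi(\zeta_\tau)$ with $\zeta_\tau\ge2$. Put $\sigma=\phi(\zeta_\tau)/\tau$ and $\lambda=\sigma/\sqrt{m_0}$. As $m_0\to\infty$ with $m/m_0\to\varrho\in(0,\infty)$, the critical value of the chain gate for $(b-c)/\sqrt m$ tends to

$$
\frac{\zeta_\tau+\sigma(\varrho-1)/2+\sigma(1-\varrho)_+/3}{\sqrt\varrho}. \tag{5}
$$

At $\varrho=1$ this is $\zeta_\tau$, the limiting McNemar critical value at level $\tau$. For each fixed $r$, the bound $\tau^r$ in (3) is attained in the limit.

The proof is in Appendix A.5. A lifetime rate of 5% corresponds to $\zeta_\tau\approx2.09$. Using Markov's inequality in place of (2) would require 2.83. If the discordance is half or twice the planned value, (5) gives 2.66 or 2.34.

For a small preassigned update and an unselected parent, 80% power requires about $(2.088+0.842)^2/(1.645+0.842)^2\approx1.39$ times as many items as one fresh 5% test. A reused item costs one model call and a fresh pair costs two. Each lifetime audit thus uses about 69% of the calls of a fresh audit, and no new labels.

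### 3.3 The winner's curse does not compound

The chain gate is most powerful near one update size. To cover all sizes we use a different argument. For a monotone gate, define

$$
\kappa(b,c)=b\{a(b,c)-a(b-1,c)\}+c\{a(b,c-1)-a(b,c)\}, \tag{6}
$$

omitting terms with zero coefficient. On a fresh panel, $\kappa$ is an unbiased estimate of the amount by which an audit's accepted panel gain overstates $n$ times its accepted true gain. It is the one-step winner's curse. Write $\kappa_t=\kappa(b_t,c_t)$.

**Theorem 3.5 (No compounding).** For every monotone gate and every developer,

$$
\mathbb E_j[\Gamma_T-nG_T]\le\mathbb E_j\sum_{t\le T}\kappa_t. \tag{7}
$$

If $K=1$, every model $f$ determined by the first $T$ verdicts satisfies

$$
\big|\mathbb E[S(f)-np(f)]\big|\le\mathbb E\sum_{t\le T}\kappa_t. \tag{8}
$$

See Appendix A.6. With a fresh panel in every round, the corresponding form of (7) is an equality. The bias correction for fresh audits therefore remains sufficient under unlimited reuse. The reason is that an item which sways a verdict already obtains the best possible score from the chosen model, and later rounds cannot give it more.

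We now construct a gate whose curse is covered by the gain it accepts.

**Definition 3.6 (Mixture gate).** Fix $\alpha\in(0,1)$, $\eta\ge1$, and $\varepsilon\in(0,1]$. Put

$$
u(s)=1+\varepsilon\int_0^se^{-(1-\varepsilon)x}dx,\qquad v(s)=1-\varepsilon\int_0^se^{(1-\varepsilon)x}dx,
$$

and let $s_\varepsilon$ be the zero of $v$. Define

$$
M(b,c)=\int_0^{s_\varepsilon}\eta e^{-\eta s}u(s)^bv(s)^c\,ds,\qquad a(b,c)=\min\Big\{1,\ \frac\alpha2\big[M(b,c)-M(c,b)\big]_+\Big\}.
$$

This randomized gate is monotone and never accepts unless $b>c$. For $\varepsilon=1$ we have $u=1+s$ and $v=1-s$.

Let $G_T^*$ be the largest true gain over $I_0$ among $I_0,C_1,\dots,C_T$. Let $W_T$ be the largest value of $(b_t-c_t)_+$ in a rejected round $t\le T$, or zero if there is none.

**Theorem 3.7 (Lifetime validity and power at every size).** The mixture gate has the following properties against every developer.

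1. For every $T$,
$$
n\,\mathbb E_jG_T\ge(1-\varepsilon)\,\mathbb E_j\Gamma_T+\eta\,(\mathbb E_jN_T-\alpha T). \tag{9}
$$
In particular, $\mathbb E_jN_T\le\alpha T$ on a plateau.
2. For $m\ge1$ and $\Lambda=\log(24\sqrt m/\alpha)$, it accepts with certainty when
$$
b-c\ge(\eta+16\Lambda)/\varepsilon+4\sqrt{m\Lambda/\varepsilon}.
$$
3. If $K=1$, then
$$
\mathbb EG_T\ge\frac{1-\varepsilon}{1+\varepsilon}\,\mathbb EG_T^*-\frac{\mathbb EW_T+2\alpha\eta T}{n}.
$$

Appendix A.7 contains the proof. Part 2 bounds $W_T$. For small $\varepsilon$, part 3 then shows that the deployed model captures most of the best gain ever proposed, up to the displayed additive term.

## 4 Sharp Boundaries for Lifetime Reuse

A *memoryless* gate uses the same monotone function $a$ in every round. It has *resolution* $k$ if $a(0,0)=0$ and $a(k,0)=1$, so that $k$ repairs without a regression always pass. Its *lifetime rate* $\rho(a)$ is the supremum of $\mathbb EN_T/T$ over all $n$, $T$, item laws, and developers on a plateau.

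**Proposition 4.1 (Recycling bound).** Let $a$ have resolution $k$. For any integer $L\ge0$ and iid Poisson variables $X,Y$,

$$
\rho(a)\ge\frac{(L+1)q}{Lq+1},\qquad q=\mathbb E\,a(X,\,Y+2kL). \tag{10}
$$

In particular, the exact McNemar gate has $\rho=1$ at every level in $(0,1)$.

The developer in Appendix A.8 first collects $L$ small lucky updates. It then hides their reversal inside a large noisy update and submits them again. McNemar's gate barely notices the hidden regressions. Charging enough for them determines the optimal threshold.

Let $\zeta^*(m,\alpha,k)$ be the least value of $(b-c)/\sqrt m$ with $b+c=m$ at which some memoryless gate of resolution $k$ and lifetime rate at most $\alpha$ has $a(b,c)\ge1/2$.

**Theorem 4.2 (Optimal critical value).** Suppose $\alpha\le1/2$ and $5\log(6/\alpha)\le k\le\sqrt m$. As $\sqrt m/(\alpha k)\to\infty$,

$$
\zeta^*(m,\alpha,k)=(1+o(1))\sqrt{2\log\frac{\sqrt m}{\alpha k}}. \tag{11}
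$$

The mixture gate with $\varepsilon=1$ and $\eta=k/5$ attains this value.

The proof is in Appendix A.9. When $k\asymp\sqrt m$ and $\alpha\to0$, (11) agrees to first order with the critical value of one fresh test. For fixed $\alpha$ and $k$ it is asymptotic to $\sqrt{\log m}$. The cost of lifetime reuse is thus set by the range of update sizes the gate must recognize.

**Remark 4.3 (The gain term is necessary).** Suppose also that for every $c$ some $b$ has $a(b,c)=1$, as holds for both of our gates. A developer with real improvements can hide the reversals inside those improvements. The fraction of rounds that accept a zero-gain update can then be arbitrarily close to one (Appendix A.8). So no such memoryless gate bounds false upgrades by $\alpha T$ alone when real gains are interleaved.

## 5 Discussion, Limitations, and Conclusion

The chain gate suits updates of roughly predictable size. It is deterministic and gives a high-probability guarantee at all times. The mixture gate suits widely varying sizes and has a lifetime power guarantee, but it is randomized and its bounds hold in expectation. Scores in $[0,1]$ reduce to the binary case by attaching an independent uniform $U$ to each item and using $\mathbf 1\{f\ge U\}$ for both selection and audits.

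The guarantees concern net progress and error frequency. They do not certify each upgrade separately, and Remark 4.3 explains why. They require a single line of incumbents and a developer who sees only the winner and the verdicts. The figures in Section 3.2 are large-discordance limits, and they exclude the drag from earlier selection. We report no experiments.

The Poisson panel size is a design choice. For a panel of exactly $n$ items, (4) holds unconditionally on $J$ with $\log(e\sqrt n/\delta)$ in place of $\log(1/\delta)$, because $\Pr\{\mathrm{Poisson}(n)=n\}\ge1/(e\sqrt n)$. We do not know whether the factor $e$ in Theorem 3.3 can be removed.

The protection found in [1] therefore extends from one audit to the life of a model, provided the gate charges enough for regressions. Under that condition, a chain of upgrades on one panel obeys the same product bound as on independent panels.

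## Appendix A. Tools and Complete Proofs

| Result | Appendix | Main ingredient |
|---|---|---|
| Theorem 3.2 | A.2, A.3 | Separate items that change once from recycled items |
| Theorem 3.3 | A.4 | Compare verdicts with coin flips |
| Proposition 3.4 | A.5 | Log-convexity of $\omega$ |
| Theorem 3.5 | A.6 | Leave-one-out coupling |
| Theorem 3.7 | A.7 | A pointwise bound on $\kappa$ |
| Proposition 4.1, Remark 4.3 | A.8 | A renewal construction |
| Theorem 4.2 | A.9 | Moderate deviations |

### A.1 Standard facts

The panel is a Poisson process with intensity $n\mu$. Its restrictions to disjoint sets are independent, and $\mathbb E\prod_{z\in S}(1+g(z))=\exp(n\int g\,d\mu)$ for bounded $g$. We use three further facts.

**Mecke's identity** [20, Chapter 4]. For bounded measurable $F$,

$$
\mathbb E\sum_{z\in S}F(z,S-z)=n\,\mathbb E\int F(z,S)\,\mu(dz).
$$

**Harris–FKG inequality** [20, Theorem 20.4]. Say that a function of a Poisson process *favors* $P_j$ if it is nondecreasing when a point with $P_j=1$ is added and nonincreasing when a point with $P_j=0$ is added. Say that it *opposes* $P_j$ if its negative favors $P_j$. If $F$ favors $P_j$, $F'$ opposes $P_j$, and both are square integrable, then $\mathbb EFF'\le\mathbb EF\,\mathbb EF'$.

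**Berry–Esseen bound.** Let $X,Y$ be independent Poisson variables, and let $d_1X+d_2Y$ have variance $s^2>0$. Its Kolmogorov distance from the normal law with the same mean and variance is at most $\max_i|d_i|/(2s)$. To see this, split the variable into iid pieces and apply the iid Berry–Esseen theorem, whose constant is below $1/2$ [21]. As the number of pieces grows, their third absolute central moments sum to $|d_1|^3\mathbb EX+|d_2|^3\mathbb EY$ in the limit, which is at most $s^2\max_i|d_i|$.

### A.2 One audit

Substituting $\zeta=s+y$ in the definition of $\omega$ gives

$$
\omega(s)=\sup_{y\in\mathbb R}\frac{e^{-y^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-(s+y)x-x^2/2}\,dx.
$$

Each function under the supremum is log-convex and decreasing in $s$. So $\omega$ is log-convex and nonincreasing. Also $\omega(0)=1$. Taking a fixed, very negative $\zeta$ in the definition shows that $\omega(s)\to1$ as $s\downarrow0$.

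Put $x_\pm=(1\pm\lambda)w$. Since $w^3(1-\lambda^2)=1$,

$$
x_+x_-\le1,\qquad x_+^2x_-=1+\lambda,\qquad x_+x_-^2=1-\lambda. \tag{12}
$$

In particular $x_-<1<x_+$. The representation

$$
V(b,c)=\min\big\{(1+\lambda)^b(1-\lambda)^c,\ w^{-m_0}x_+^bx_-^c\big\}
$$

shows that $V$ increases in $b$ and decreases in $c$. Each added discordance reduces $(m_0-b-c)_+$ by at most one, so for $b',c'\ge0$,

$$
V(b+b',c+c')\le x_+^{b'}x_-^{c'}\,V(b,c). \tag{13}
$$

**Lemma A.1.** If $X$ and $Y$ are independent Poisson variables with means $\beta$ and $\gamma$, then for all $\theta>0$,

$$
\theta\,\Pr\{V(X,Y)\ge\theta\}\le\chi\,e^{\lambda(\beta-\gamma)}.
$$

*Proof.* Put $\nu=(1+\lambda)\beta+(1-\lambda)\gamma$. If $\nu=0$, then $V=w^{-m_0}$, and letting $s\downarrow0$ in (2) gives $\chi\ge w^{-m_0}$. Assume $\nu>0$. Write $V=\min(F_1,F_2)$, where

$$
F_1=(1+\lambda)^X(1-\lambda)^Y,\qquad F_2=w^{-m_0}x_+^Xx_-^Y.
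$$

Their means are

$$
\mathbb EF_1=e^{\lambda(\beta-\gamma)},\qquad \mathbb EF_2=w^{-m_0}e^{(w-1)\nu}e^{\lambda(\beta-\gamma)}.
$$

For $F\in\{F_1,F_2\}$, let $\widetilde{\mathbb E}$ be expectation under the law with density $F/\mathbb EF$. With $\psi(y)=e^{-y}\mathbf 1\{y\ge0\}$,

$$
\theta\Pr(F\ge\theta)=\mathbb EF\cdot\widetilde{\mathbb E}\,\psi(\log F-\log\theta). \tag{14}
$$

Under the tilted law, $X$ and $Y$ are independent Poisson variables with total mean $\nu$ or $w\nu$. Their coefficients in $\log F$ have absolute values between $\log(1+\lambda)$ and $|\log(1-\lambda)|$. For $F_2$ this follows from $1+\lambda\le x_+\le1/x_-\le1/(1-\lambda)$. So $\log F$ has standard deviation $s\ge s_\nu:=\sqrt\nu\log(1+\lambda)$.

For standard normal $Z$ and any $y$,

$$
\mathbb E\,\psi(sZ-y)=e^{y+s^2/2}\,\bar\Phi(s+y/s)\le\omega(s).
$$

The function $\psi$ is bounded by one and has total variation two. By the Berry–Esseen bound and monotonicity of $\omega$, the last factor in (14) is at most

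$$
\min\{1,\ \omega(s_\nu)+|\log(1-\lambda)|/s_\nu\}.
$$

Apply this to whichever of $F_1,F_2$ has the smaller mean. The result is $e^{\lambda(\beta-\gamma)}$ times the expression in (2) at $s=s_\nu$. ∎

### A.3 The product inequality

*Proof of Theorem 3.2.* Let $g=f_r-f_0$, and let $\mathcal A$ be the event that all audits accept. Let $D$ be the set of items $z$ for which the sequence $f_0(z),\dots,f_r(z)$ changes value exactly once. Let $S'$ be the part of the panel outside $D$.

Write the counts of audit $i$ as $(X_i+b_i',\,Y_i+c_i')$, where $X_i,Y_i$ come from $D$ and $b_i',c_i'$ come from $S'$. The variables $X_1,Y_1,\dots,X_r,Y_r$ count disjoint subsets of $D$. They are therefore independent Poisson variables, independent of $S'$. Their means $\beta_i,\gamma_i$ satisfy $\sum_i(\beta_i-\gamma_i)=n\int_Dg\,d\mu$.

*Step 1: items that change once.* By (13), acceptance in audit $i$ implies

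$$
V(X_i,Y_i)\ge\chi\big/\big(\tau_i\,x_+^{b_i'}x_-^{c_i'}\big).
$$

Conditional independence and Lemma A.1 give

$$
\Pr(\mathcal A\mid S')\le\prod_{i=1}^r\tau_i\,e^{\lambda(\beta_i-\gamma_i)}\,x_+^{b_i'}x_-^{c_i'}.
$$

*Step 2: recycled items.* Regroup the factors $x_\pm$ by item. An item of $S'$ changes either never or at least twice, and its changes alternate. Its numbers of repairs and regressions therefore fall into one of three cases:

- $(l,l)$ with $l\ge0$, and $g(z)=0$;
- $(l+1,l)$ with $l\ge1$, and $g(z)=1$;
- $(l,l+1)$ with $l\ge1$, and $g(z)=-1$.

By (12), its total factor is at most $1+\lambda g(z)$ in every case. With $R(S')=\prod_{z\in S'}(1+\lambda g(z))$,

$$
\Pr(\mathcal A\mid S')\le R(S')\,e^{\lambda n\int_Dg\,d\mu}\prod_i\tau_i. \tag{15}
$$

*Step 3: the selected winner.* Fix $S'$. An added item of $D$ with $P_j=0$ contributes one repair and nothing else. One with $P_j=1$ contributes one regression and nothing else. So $\mathbf 1_{\mathcal A}$ opposes $P_j$ as a function of the panel in $D$, while $\mathbf 1\{J=j\}$ favors $P_j$ by (1). Harris–FKG gives

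$$
\Pr(\mathcal A,J=j\mid S')\le\Pr(\mathcal A\mid S')\Pr(J=j\mid S').
$$

As functions of $S'$, the probability $\Pr(J=j\mid S')$ favors $P_j$ and $R$ opposes it. The second claim holds because $g\ge0$ where $P_j=0$ and $g\le0$ where $P_j=1$. A second application gives

$$
\mathbb E[R(S')\Pr(J=j\mid S')]\le e^{\lambda n\int_{D^c}g\,d\mu}\Pr(J=j).
$$

Combining the last two displays with (15) proves (3). ∎

### A.4 Adaptive developers

*Proof of Theorem 3.3.* Fix $j$. A verdict string $h=(h_1,\dots,h_t)$ determines all models and levels along it, and hence values $N(h)$ and $G(h)$. If $h$ occurs, every audit in its chain of accepted models passes. Theorem 3.2 gives

$$
\Pr\nolimits_j(h)\le e^{\lambda nG(h)}\prod_{i:h_i=1}\tau_i. \tag{16}
$$

Put $\Xi(h)=N(h)-\sum_{i\le t}\alpha_i-\lambda nG(h)$. Since $e\tau_i=\alpha_i$ and $e^{-\alpha_i}\le1/(1+\alpha_i)$,

$$
\Pr\nolimits_j(h)\,e^{\Xi(h)}\le\prod_{i\le t}\frac{\alpha_i^{h_i}}{1+\alpha_i}.
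$$

The right side is the probability of $h$ for a process that accepts in round $i$ with conditional probability $\alpha_i/(1+\alpha_i)$. It sums to at most one over any set of strings none of which extends another.

For part 1, sum over the strings at which $\Xi$ first exceeds $\log(1/\delta)$. For part 2, sum over all strings of length $T$ to get $\mathbb E_je^\Xi\le1$, and apply Jensen's inequality. For part 3, strings ending in an acceptance correspond bijectively to nonempty finite sets of rounds. If $G(h)\le0$, then (16) is at most the product of the levels in that set. These products sum to $\prod_t(1+\tau_t)-1$. ∎

### A.5 The limiting critical value

*Proof of Proposition 3.4.* As $m_0\to\infty$, we have $w^{-m_0}\to e^{-\sigma^2/3}$ and $(w-1)/\log^2(1+\lambda)\to1/3$. Both factors in (2) converge uniformly in $s>0$. For the second factor this uses $\omega(0+)=1$. Therefore

$$
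\chi\to\sup_{s>0}\min\{1,e^{(s^2-\sigma^2)/3}\}\,\omega(s).
$$

On $[\sigma,\infty)$ the supremum is $\omega(\sigma)$. On $[0,\sigma]$ consider the convex function $H(s)=\log\omega(s)+s^2/3$, which has $H(0)=0$. We show that $H(\sigma)>0$, so that its maximum is also at $\sigma$.

The concave function $\zeta\mapsto\sigma\zeta+\log\bar\Phi(\zeta)$ is stationary at $\zeta_\tau$. Hence

$$
\omega(\sigma)=\tau\,e^{\sigma\zeta_\tau-\sigma^2/2}.
$$

For $\zeta_\tau=2$, the corresponding value is $\sigma_2=2.3732\ldots$, and

$$
H(\sigma_2)=2\sigma_2-\sigma_2^2/6+\log\bar\Phi(2)>4.746-0.939-3.784>0.
$$

The normal hazard is increasing, so $\sigma\ge\sigma_2$. Convexity then gives $H(\sigma)\ge(\sigma/\sigma_2)H(\sigma_2)>0$. Thus $\chi\to\omega(\sigma)$ and $\log(\chi/\tau)\to\sigma\zeta_\tau-\sigma^2/2$.

For bounded $\zeta=(b-c)/\sqrt m$, Taylor expansion gives

$$
\log V(b,c)=\sigma\sqrt\varrho\,\zeta-\sigma^2\varrho/2-\sigma^2(1-\varrho)_+/3+o(1).
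$$

Comparing the two limits and using monotonicity proves (5).

For attainment, take $K=1$ and $r$ zero-gain updates on disjoint sets, each with $m_0$ expected discordances. The audits are independent, and each accepts with probability tending to $\tau$ by the central limit theorem. ∎

### A.6 No compounding

*Proof of Theorem 3.5.* Fix $j$, and define the run starting at $P_j$ on every panel, whether or not $P_j$ wins. Realize each verdict by comparing its acceptance probability with an independent uniform variable. For $z\in S$, couple the runs on $S$ and $S-z$ with the same uniforms. Let $d_z(S)$ be the probability that their first $T$ verdicts are not identical.

While the runs agree, they compare the same models. They separate in round $t$ with probability

- $a(b_t,c_t)-a(b_t-1,c_t)$ if $z$ is a repair;
- $a(b_t,c_t-1)-a(b_t,c_t)$ if $z$ is a regression;
- zero otherwise.

Evaluate these quantities along the run on $S$, and drop the requirement of earlier agreement. Summing over $t$ and $z$ gives

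$$
\sum_{z\in S}d_z(S)\le\mathbb E\Big[\sum_{t\le T}\kappa_t\ \Big|\ S\Big]. \tag{17}
$$

Let $f$ be determined by the verdicts, and let $F(z,S)$ be the probability that $f(z)=1$ in the run on $S$. Then

$$
|F(z,S)-F(z,S-z)|\le d_z(S). \tag{18}
$$

If $K=1$, Mecke's identity gives

$$
\mathbb E[S(f)-np(f)]=\mathbb E\sum_{z\in S}\{F(z,S)-F(z,S-z)\},
$$

and (8) follows from (17) and (18).

For (7), take $f=I_T$. Mecke's identity gives

$$
n\,\mathbb E[G_T\mathbf 1\{J=j\}]=\mathbb E\sum_{z\in S}\mathbf 1\{J(S-z)=j\}\,\{F(z,S-z)-P_j(z)\}.
$$

The last factor is nonnegative when $P_j(z)=0$ and nonpositive when $P_j(z)=1$. By (1), replacing $J(S-z)$ with $J(S)$ cannot increase any term. By (17) and (18), the right side is then at least

$$
\mathbb E\Big[\mathbf 1\{J=j\}\Big(\Gamma_T-\sum_{t\le T}\kappa_t\Big)\Big].
$$

Dividing by $\Pr(J=j)$ proves (7). ∎

### A.7 The mixture gate

The functions in Definition 3.6 satisfy $u'=1-(1-\varepsilon)u$ and $v'=-1+(1-\varepsilon)v$. Equivalently, on $[0,s_\varepsilon)$,

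$$
(\log u)'=\varepsilon-(1-1/u),\qquad(\log v)'=-\varepsilon-(1/v-1). \tag{19}
$$

Hence $1\le u\le e^{\varepsilon s}$ and $0\le v\le e^{-\varepsilon s}$. It follows that

$$
a_0(b,c)=\tfrac\alpha2\{M(b,c)-M(c,b)\}
$$

is nondecreasing in $b$, nonincreasing in $c$, and has the sign of $b-c$. Also $M(c,b)\le1$ when $b\ge c$. So for $b\ge c$, the inequality $M(b,c)\ge3/\alpha$ implies $a(b,c)=1$.

**Lemma A.2.** For all $b,c\ge0$, the mixture gate satisfies

$$
\kappa(b,c)\le\varepsilon(b-c)\,a(b,c)-\eta\{a(b,c)-\alpha\}.
$$

*Proof.* Define

$$
\mathcal DF(b,c)=bF(b-1,c)-cF(b,c-1)-(1-\varepsilon)(b-c)F(b,c).
$$

By (6), the claim is $\mathcal Da\ge\eta(a-\alpha)$.

The differential equations give $\mathcal D(u^bv^c)=\partial_s(u^bv^c)$. Integrating by parts and dropping the nonnegative boundary term at $s_\varepsilon$ gives $\mathcal DM\ge\eta(M-1)$. For $M^\top(b,c)=M(c,b)$, direct substitution gives $\mathcal DM^\top(b,c)=-\mathcal DM(c,b)$. Consequently,

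$$
\mathcal Da_0\ge\tfrac{\alpha\eta}2(M+M^\top-2)\ge\eta(a_0-\alpha). \tag{20}
$$

It remains to check the truncation of $a_0$ to $[0,1]$.

- If $b<c$, all three values of $a$ in $\mathcal Da$ vanish, and $0\ge-\eta\alpha$.
- If $b=c$, then $\mathcal Da\ge-c\,a_0(c,c-1)=\frac12\mathcal Da_0(c,c)\ge-\eta\alpha/2$.
- If $b>c$ and $a_0(b-1,c)\le1$, then $a=a_0$ at $(b-1,c)$. At the other two arguments $a\le a_0$, and their coefficients are nonpositive. So $\mathcal Da\ge\mathcal Da_0\ge\eta(a-\alpha)$ by (20).
- If $b>c$ and $a_0(b-1,c)>1$, all three values of $a$ equal one, so $\mathcal Da=\varepsilon(b-c)$. Suppose this were below $\eta(1-\alpha)$. Then $M(b,c)\le\eta/\{\eta-\varepsilon(b-c)\}<1/\alpha$, which forces $a_0(b-1,c)\le a_0(b,c)<1/2$. This is a contradiction. ∎

*Proof of Theorem 3.7.* Summing Lemma A.2 over rounds gives

$$
\mathbb E_j\sum_{t\le T}\kappa_t\le\varepsilon\,\mathbb E_j\Gamma_T-\eta(\mathbb E_jN_T-\alpha T). \tag{21}
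$$

Together with (7), this proves (9). The plateau statement follows because $\Gamma_T\ge0$.

For part 2, take $0\le s\le1/4$. Then $1-1/u\le\log u\le\varepsilon s$. Also $1-v\le\varepsilon se^{1/4}$, which gives $1/v-1\le2\varepsilon s$. Integrating (19),

$$
u^bv^c\ge\exp\{\varepsilon(b-c)s-\varepsilon ms^2\}.
$$

Put $s_0=\min\{1/4,\sqrt{\Lambda/(\varepsilon m)}\}$, so that $s_0\ge1/(4\sqrt m)$. The hypothesis implies $\varepsilon(b-c)-\eta\ge4\Lambda/s_0$. Restricting the integral to $[s_0/2,s_0]$ gives

$$
M(b,c)\ge\tfrac12\eta s_0\,e^{2\Lambda-\Lambda}\ge3/\alpha.
$$

For part 3, let $f$ be the most accurate of $I_0,C_1,\dots,C_T$. It is determined by the verdicts. The incumbent's panel score never decreases, so $S(f)\le S(I_T)+W_T$. Since $K=1$, we have $\mathbb ES(I_0)=np(I_0)$. By (8) and (21),

$$
n\,\mathbb EG_T^*\le(1+\varepsilon)\,\mathbb E\Gamma_T+\mathbb EW_T+\alpha\eta T.
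$$

By (9), $n\,\mathbb EG_T\ge(1-\varepsilon)\,\mathbb E\Gamma_T-\alpha\eta T$. Eliminating $\mathbb E\Gamma_T$ completes the proof. ∎

### A.8 Recycling lucky items

*Proof of Proposition 4.1.* Assume $q>0$, and let $\nu$ be the mean of $X$ and $Y$. Take $K=1$, let $\mu$ be uniform on $[0,1]$, and let $I_0$ be correct exactly on the right half.

A *block of size* $y$ is a pair of intervals of length $y/n$, one in each half. Switching a block on or off reverses the model's correctness on both intervals, so accuracy stays at $1/2$. Give each round its own block of size $\delta$ and its own block of size $\nu$. These can be disjoint when $n\ge2T(\delta+\nu)$. Their panel counts are independent Poisson variables whose laws do not depend on $n$. So for every $T$, the strategy below realizes the first $T$ steps of a single infinite process.

*Collection.* Let $k_0=\min\{b:a(b,0)>0\}$, so that $1\le k_0\le k$. Propose new blocks of size $\delta$ one at a time until $L\lceil k/k_0\rceil$ have been accepted. This takes an almost surely finite time.

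Acceptance with counts $(k_0,0)$ has probability of order $\delta^{k_0}$. By monotonicity, any other accepted outcome involves at least $k_0+1$ panel items, which has probability $O(\delta^{k_0+1})$. So with probability $1-O(\delta)$, every accepted block has counts $(k_0,0)$. On this event, group the blocks into $L$ bundles, each containing $k'=k_0\lceil k/k_0\rceil\in[k,2k)$ repairs.

*Cycles.* Propose switching off all bundles while switching on a new block of size $\nu$. This passes with probability $q'=\mathbb E\,a(X,Y+k'L)\ge q$. Repeat with new blocks until it passes. Then switch the bundles on one at a time. Each has counts $(k',0)$ and passes with certainty.

The cycles are iid, with $L+1$ acceptances and mean length $L+1/q'$. The strong law and Fatou's lemma give

$$
\liminf_{T\to\infty}\frac{\mathbb EN_T}T\ge\{1-O(\delta)\}\,\frac{L+1}{L+1/q}.
$$

Letting $\delta\to0$ proves (10).

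The McNemar gate at level $\tau$ has resolution $\lceil\log_2(1/\tau)\rceil$. For fixed $L$, the central limit theorem gives $q\to\tau$ as $\nu\to\infty$. Letting $L\to\infty$ gives $\rho=1$. ∎

*Proof of Remark 4.3.* Replace each block of size $\nu$ by a repair of its left interval alone. For large $\nu$, the step that switches off the bundles passes with probability at least $1/2$. Each cycle then has $L$ zero-gain acceptances and mean length at most $L+2$. Let $L\to\infty$. ∎

### A.9 The optimal critical value

*Proof of Theorem 4.2.* Put $\ell=\log\{\sqrt m/(\alpha k)\}$ and $y=\sqrt{2\ell}$. The assumptions give $\ell\le\frac12\log m+\sqrt m/5$. Hence $m\to\infty$ and $y=o(\sqrt m)$. Fix $\gamma\in(0,1)$.

*Lower bound.* Suppose $\rho(a)\le\alpha\le1/2$. Rearranging (10) gives

$$
q\le\frac{\alpha}{1+(1-\alpha)L}\le\frac{2\alpha}{L+1}.
$$

Take $L=\lfloor\sqrt m/(2k)\rfloor$ and Poisson mean $\nu=m/2$. Then $q\le4e^{-\ell}$.

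Suppose $a(b,c)\ge1/2$ with $b+c=m$ and $b-c\le(1-\gamma)y\sqrt m$. Since $2kL\le\sqrt m$, monotonicity gives

$$
q\ge\frac12\Pr\Big\{X\ge\nu+\frac{(1-\gamma)y}{\sqrt2}\sqrt\nu\Big\}\Pr\Big\{Y\le\nu-\frac{(1-\gamma)y+2}{\sqrt2}\sqrt\nu\Big\}.
$$

By the moderate deviation principle, either Poisson tail at distance $x\sqrt\nu$ from the mean equals $\exp\{-(1+o(1))x^2/2\}$ when $x\to\infty$ and $x=o(\sqrt\nu)$. Thus $q\ge\exp\{-(1+o(1))(1-\gamma)^2\ell\}$. For large $\ell$ this contradicts $q\le4e^{-\ell}$.

*Upper bound.* Use the mixture gate with $\varepsilon=1$ and $\eta=k/5\ge1$. Theorem 3.7 gives $\rho(a)\le\alpha$. Integrating over $[1/2,1]$ and using $\log(3/2)>2/5$,

$$
M(k,0)\ge\tfrac12e^{-k/5}(3/2)^k\ge\tfrac12e^{k/5}\ge3/\alpha.
$$

So the gate has resolution $k$.

For $0\le s<1$,

$$
(1+s)^b(1-s)^c\ge\exp\Big\{(b-c)s-\frac{ms^2}{2(1-s)}\Big\}.
$$

Let $\zeta=(b-c)/\sqrt m\ge(1+\gamma)y$. Integrate over $s\sqrt m\in[y-1,y]$, using $\eta\le\sqrt m$ and $\alpha\eta/\sqrt m=e^{-\ell}/5$:

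$$
\alpha M(b,c)\ge\tfrac15\exp\{-\ell+(\zeta-1)(y-1)-(1+o(1))\ell\}\ge\tfrac15e^{(2\gamma-o(1))\ell}.
$$

This eventually exceeds 3, so $a(b,c)=1$. The attainable values of $\zeta$ are spaced $2/\sqrt m$ apart, and $\gamma$ was arbitrary. This proves (11). ∎
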